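\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hspace*{\fill}\rule{1.3ex}{1.3ex}\par\medskip}
\newcommand{\Rcal}{\mathcal{R}}

\begin{document}

\title{Optical Queues With a Fixed Number of Recirculations:
The Limits of Self-Routing and of Tandem Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical queue built from Switches and fiber Delay Lines (SDL) can send each packet through only a few fibers before the signal degrades. For $M$ fibers and at most $k$ recirculations, Cheng \emph{et al.} showed that greedy fiber delays are optimal under one particular self-routing rule. For fixed $k$ and $M\to\infty$, their linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers have size $(1+o(1))(M/k)^k$. Counting routes leaves room for a further factor $k^k/k!=e^{k-o(k)}$.

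We study how much of this factor can be gained, always for fixed $k\ge2$ and $M\to\infty$. First, if the route of a packet depends only on its delay, then no SDL network gains more than $(1+1/\sqrt2)^k+o(1)$ for any of the three queues. Thus collisions between packets cost self-routing a factor exponential in $k$. Second, self-routing on a single switch does achieve an exponential gain, namely $2^{\lfloor(k-1)/2\rfloor}-o(1)$ for compressors and decompressors and $(8/7)^{\lfloor k/2\rfloor}-o(1)$ for multiplexers. Third, a compressor or decompressor made of stages that are connected in series by single links, with $o(M)$ fibers in each stage, gains at most $1+o(1)$, even under offline control. The exact exponential rate for self-routing remains open.
\end{abstract}

\begin{IEEEkeywords}
Additive bases, FIFO multiplexers, linear compressors, linear decompressors, lower bounds, optical queues, recirculations, self-routing.
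\end{IEEEkeywords}

\section{Introduction}

A packet that is to remain in optical form can be buffered by switching it through fibers of suitable lengths. Constructions with Switches and fiber Delay Lines (SDL) are known for FIFO multiplexers \cite{CT96,CCLC06}, FIFO queues \cite{CCL06}, priority queues \cite{SA06,TWNYL19}, and linear compressors and decompressors \cite{CCL09,CCCL09}. Lower bounds on the number of switches are studied in \cite{KK07}. Each trip through a fiber and a switch weakens the signal and adds noise, so the number of trips must be kept small. This leads to the question of how large a queue can be built from $M$ fibers when a packet may make at most $k$ trips.

We use the following model. Time is slotted and a packet occupies one slot. An \emph{SDL network} consists of bufferless crossbar switches, links of zero delay, and $M$ fibers, where fiber $f$ has a positive integer delay $d_f$. Each link and each fiber admits at most one packet per slot, and packets are not copied. In the \emph{single-switch network}, every fiber leaves and re-enters the same switch. The \emph{route} of a packet is the sequence of fibers that it traverses, and ``at most $k$ recirculations'' means that every route has at most $k$ entries. A construction is \emph{self-routing} if the route of a packet depends only on its delay.

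We consider three queues of \emph{size} $B$. A \emph{linear compressor} realizes every schedule of arrival times $a_1<a_2<\cdots$ and departure times $b_1<b_2<\cdots$ in which $0\le b_n-a_n\le B$, and $b_n=b_{n-1}+1$ whenever $a_n\le b_{n-1}$. A \emph{linear decompressor} realizes the time reversals of these schedules. Reversing all links and routes exchanges the two queues, so we give proofs only for compressors. A \emph{2-to-1 FIFO multiplexer} receives up to two packets per slot, sends out the oldest packet in every slot in which one is present, and drops an arrival whose delay would exceed $B$.

Throughout, $k\ge2$ is fixed, $o(\cdot)$ refers to $M\to\infty$ unless its argument is $k$, and constants in $O(\cdot)$ depend only on $k$. We write $[0,B]$ for $\{0,1,\ldots,B\}$.

Cheng \cite{Cheng08} treated multiplexers whose fiber delays are powers of two. Cheng, Chang, Yang, Chao, Lee, and Lien \cite{PartI} allowed general delays and routed packets by the $\mathcal C$-transform of \cite{CCLC06}, a generalization of the binary expansion. They proved that the optimal delays for this rule belong to a greedy family indexed by positive integers $n_1,\ldots,n_k$ with sum $M$. Huang and Cheng \cite{PartII} then optimized within that family. The recursion in \cite[Theorem~2]{PartI} gives the size $n_1n_2\cdots n_k+O(M^{k-1})$, so the best greedy construction has size
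\[
(M/k)^k+O(M^{k-1}).
\]

These results do not bound other routing rules. To our knowledge, the only upper bounds available for a general rule at fixed $k$ come from the postage stamp problem \cite{Rohrbach37}: every $x\in[0,B]$ must be a sum of at most $k$ fiber delays. In particular,
\begin{equation}\label{eq:count}
B+1\le\binom{M+k}{k}=\Big(\frac{k^k}{k!}+o(1)\Big)\Big(\frac Mk\Big)^k .
\end{equation}
No argument about sums alone can improve the exponential rate $e^k$ of this factor. Indeed, Jia and Shen \cite[Theorem~2]{JS26}, adapting a method of Davis, showed that $\mathbb Z_N$ has an additive basis of order $r$ with $(1+o(1))(r!N)^{1/r}$ elements. Take $r=k-1$ and a basis with about $(k-1)M/k$ elements. Add about $M/k$ multiples of $N$, and $o(M)$ further numbers for the integers below $kN$. Sums of at most $k$ of these numbers cover an initial interval of length $\big((k-1)^{k-1}/(k-1)!-o(1)\big)(M/k)^k$.

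Our main result is that a self-routing queue has size at most $\big((1+1/\sqrt2)^k+o(1)\big)(M/k)^k$ on every SDL network. For $k\ge6$ this is smaller than the interval just described, and the ratio grows exponentially with $k$. We also give self-routing constructions that are exponentially larger than the greedy ones. For self-routing compressors, the best possible gain per recirculation therefore lies between $\sqrt2\approx1.414$ and $1+1/\sqrt2\approx1.707$ in the limit of large $k$, compared with $1$ for the greedy constructions and $e$ in \eqref{eq:count}. We do not close this gap.

Finally, we show that large switches are needed for any such gain in a series architecture. An \emph{$m$-tandem network} is a series connection of stages, each of which is an SDL network with one input link, one output link, and at most $m$ fibers. The greedy compressors run on a series of $2\times2$ switches with one fiber each, which is the case $m=1$. We prove that they are asymptotically optimal among all $m$-tandem compressors with $m=o(M)$, whatever the control.

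The upper bound for self-routing is proved in Section~\ref{sec:upper}. Section~\ref{sec:constructions} contains the constructions, and Section~\ref{sec:tandem} treats tandem networks. Section~\ref{sec:conclusion} concludes the paper.

\section{An Upper Bound for All Self-Routing Constructions}\label{sec:upper}

Let $\lambda=1+1/\sqrt2$.

\begin{theorem}\label{thm:upper}
Fix $k\ge2$. Suppose that an SDL network with $M$ fibers is a self-routing linear compressor, linear decompressor, or 2-to-1 FIFO multiplexer of size $B$ with at most $k$ recirculations. Then
\[
B\le(\lambda M/k)^k+O\big(M^{k-1/(k+1)}\big).
\]
In particular, $M\ge(2-\sqrt2-o(1))\,kB^{1/k}$ as $B\to\infty$.
\end{theorem}

The bound \eqref{eq:count} lets any $k$ fibers form a route. We will assign a scale to each fiber, according to how closely the other delays cluster around its own. In the absence of collisions, almost every route, when sorted by scale, has each of its fibers in one of two positions that depend only on that fiber.

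Suppose that each $x\in[0,B]$ is assigned a route of total delay $x$. We call $(x,S)$ a \emph{visit} to fiber $f$ if $f$ occurs in the route of $x$ and the fibers after that occurrence have total delay $S$. The proof of Theorem~\ref{thm:upper} uses three lemmas. The first extends to arbitrary routes the kind of timing argument used for the $\mathcal C$-transform in \cite{CCLC06,CCCL09}. Its last two parts are for Section~\ref{sec:constructions}.

\begin{lemma}\label{lem:collision}
(i) In a self-routing linear compressor or 2-to-1 FIFO multiplexer, any two visits $(x,S)$ and $(x',S')$ to the same fiber satisfy
\begin{equation}\label{eq:mono}
S'>S\ \Longrightarrow\ x'>x .
\end{equation}

(ii) Any assignment of routes that satisfies \eqref{eq:mono} operates the single-switch network as a linear compressor of size $B$.

(iii) Any assignment that satisfies the stronger condition
\begin{equation}\label{eq:mux}
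S'>S\ \Longrightarrow\ x'-x\ge(S'-S)/2+1
\end{equation}
operates the single-switch network as a 2-to-1 FIFO multiplexer of size $B$.
\end{lemma}

\bproof See Appendix~\ref{app:collision}. \eproof

In this section, let $\eta=M^{-1/(k+1)}$. For $1\le i\le k-2$, let $\Phi_i$ be the set of fibers $f$ for which at least $\eta M$ fibers, counting $f$, have delay within $M^{i+1}$ of $d_f$. Let $\Phi_0=\emptyset$ and let $\Phi_{k-1}$ be the set of all fibers. Then $\Phi_0\subseteq\Phi_1\subseteq\cdots\subseteq\Phi_{k-1}$.

\begin{lemma}\label{lem:scales}
Suppose that the routes have at most $k$ entries and satisfy \eqref{eq:mono}. For all but $O(\eta M^k)$ values of $x$, the route of $x$ consists of $k$ distinct fibers and contains either $i$ or $i+1$ fibers of $\Phi_i$ for every $1\le i\le k-2$.
\end{lemma}

\bproof See Appendix~\ref{app:scales}. \eproof

\begin{lemma}\label{lem:poly}
Let $\mathcal N$ be the set of nonnegative integer vectors $(n_1,\ldots,n_{k-1})$ with sum $k$ such that $n_1+\cdots+n_i\in\{i,i+1\}$ for $1\le i\le k-2$. If $q_1,\ldots,q_{k-1}\ge0$ have sum $M$, then
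\begin{equation}\label{eq:poly}
\sum_{n\in\mathcal N}\ \prod_{i=1}^{k-1}\frac{q_i^{n_i}}{n_i!}\le(\lambda M/k)^k .
\end{equation}
\end{lemma}

\bproof See Appendix~\ref{app:poly}. \eproof

\bproof \textbf{(Proof of Theorem~\ref{thm:upper})}
By Lemma~\ref{lem:collision}(i), the routes satisfy \eqref{eq:mono}. Put $C_i=\Phi_i\setminus\Phi_{i-1}$ and $q_i=|C_i|$. By Lemma~\ref{lem:scales}, for all but $O(\eta M^k)$ values of $x$, the fibers in the route of $x$ form a set with $n_i$ elements in $C_i$ for some $n\in\mathcal N$. This set determines $x$, and the number of such sets is at most the left side of \eqref{eq:poly}. The first claim now follows from Lemma~\ref{lem:poly}. The second follows because $1/\lambda=2-\sqrt2$.
\eproof

\section{Self-Routing Constructions That Outperform the Greedy Ones}\label{sec:constructions}

In this section we show that the factor in Theorem~\ref{thm:upper} must be exponential in $k$. Both constructions expand the delay in a large base and spend two recirculations on each digit.

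\begin{theorem}\label{thm:compressor}
For fixed $k\ge3$, the single-switch network with $M$ suitably chosen fibers is a self-routing linear compressor (or decompressor) with at most $k$ recirculations and size at least
\[
\big(2^{\lfloor(k-1)/2\rfloor}-o(1)\big)(M/k)^k .
\]
\end{theorem}

\begin{theorem}\label{thm:mux}
For fixed $k\ge2$, the single-switch network with $M$ suitably chosen fibers is a self-routing 2-to-1 FIFO multiplexer with at most $k$ recirculations and size at least
\[
\big((8/7)^{\lfloor k/2\rfloor}-o(1)\big)(M/k)^k .
\]
The same fibers give a self-routing linear compressor (or decompressor) of this size, with at most $k$ recirculations, on an $m$-tandem network with $m\le2M/k$.
\end{theorem}

Two lemmas supply the representations of the digits.

\begin{lemma}\label{lem:cyclic}
For primes $N\to\infty$, there are sets $A\subseteq[0,N-1]$ with $|A|=(1+o(1))\sqrt{2N}$ such that every residue modulo $N$ is a sum of two distinct elements of $A$, and no two elements of $A$ differ by $1$ modulo $N$.
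\end{lemma}

\bproof
The case of two summands and one representation in \cite[Theorem~3]{JS26} states that, for all large $N$, there is $A\subseteq\mathbb Z_N$ such that every residue is a sum of two distinct elements, $|A|\sim\sqrt{2N}$, and $|A-A|=o(N)$. Choose $v\notin A-A$ and multiply $A$ by $v^{-1}$.
\eproof

The next lemma modifies the basis of Mrose \cite{Mrose79} so that it meets \eqref{eq:mux}. An \emph{item} is an entry in a list of nonnegative integers, and different items may have the same value.

\begin{lemma}\label{lem:mrose}
Let $t$ be a large odd integer and let $N=14t^2$. There are $7t+O(\sqrt t)$ items, and for each $y\in[0,N-1]$ an ordered pair of distinct items with sum $y$, with the following properties. Here $b$ is a \emph{predecessor} of $c$, and $c$ is a \emph{successor} of $b$, if $(b,c)$ is one of the pairs.

(i) The successors of an item are at most $N-2$ and differ from each other by at least $2$.

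(ii) If $b$ is a predecessor of an item, then $N$ and all successors of that item are at least $2b+2$.
\end{lemma}

\bproof See Appendix~\ref{app:mrose}. \eproof

In both proofs below, different digits use separate fibers, and terms of delay zero are omitted from the routes.

\bproof \textbf{(Proof of Theorem~\ref{thm:compressor})}
Fix $0<\epsilon<1$, and put $h=\lfloor(k-1)/2\rfloor$ and $q=\lfloor(1-\epsilon)M/k\rfloor$. Take a prime $N\sim2q^2$ and a set $A$ from Lemma~\ref{lem:cyclic}, so that $|A|\sim2q$. For each residue, fix one representation $b+c$ with $b<c$ in $A$. Let $u_0=1$ if $k$ is odd and $u_0=q$ if $k$ is even. Put $u_j=u_0N^j$ and $B=qu_h$.

The delays $x<2u_h=O(M^{k-1})$ are handled by separate fibers. Write such an $x$ with $k$ digits in base $\lceil(2u_h)^{1/k}\rceil$, provide one fiber for each position and nonzero digit, and route from the lowest position to the highest. This takes $o(M)$ fibers. At each of them, $S$ is $x$ rounded down to a multiple of a fixed number, so \eqref{eq:mono} holds.

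Now let $2u_h\le x\le B$, and put $w_0=\lfloor x/u_0\rfloor$. For $0\le j<h$, let $b_j+c_j$ be the fixed representation of $w_j$ modulo $N$, and put $w_{j+1}=(w_j-b_j-c_j)/N$. Since $0\le b_j+c_j\le2N-2$, induction gives
\begin{equation}\label{eq:prefix}
0\le x-u_jw_j<2u_j\qquad(0\le j\le h).
\end{equation}
In particular, $1\le w_h\le q$. Route $x$ through fibers with delays
\[
x-u_0w_0,\quad u_0b_0,\ u_0c_0,\quad\ldots,\quad u_{h-1}b_{h-1},\ u_{h-1}c_{h-1},\quad u_hw_h .
\]
These sum to $x$, and at most $k$ of them are nonzero. The total number of fibers is at most $(u_0-1)+h|A|+q+o(M)=kq+o(M)$, which is at most $M$ for large $M$.

We check \eqref{eq:mono}. For a fiber $f$ of the first term we have $S=x-d_f$, and for a fiber of the last term we have $S=0$. Consider the fiber $u_ja$ with $a\in A$. At a visit to it,
\[
w_j=a+e+Nz,
\]
where $e\in A$ is the other summand and $z=w_{j+1}$. We have $S=u_jNz$ if $e<a$, and $S=u_j(e+Nz)$ if $e>a$. Hence $S$ is a nondecreasing function of $e+Nz$. Distinct values of $e+Nz$ differ by at least $2$, by Lemma~\ref{lem:cyclic}. Thus $S'>S$ implies $w'_j\ge w_j+2$, and then $x'>x$ by \eqref{eq:prefix}.

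Lemma~\ref{lem:collision}(ii) gives a compressor of size $B\sim2^hq^k$. As $\epsilon$ is arbitrary, the theorem follows.
\eproof

\bproof \textbf{(Proof of Theorem~\ref{thm:mux})}
Put $h=\lfloor k/2\rfloor$. Choose an odd $t\sim2M/(7k)$ for which Lemma~\ref{lem:mrose} uses at most $2M/k$ items. Then $N\sim(8/7)(M/k)^2$. Let $n=1$ if $k$ is even and $n=\lfloor M/k\rfloor$ if $k$ is odd, and put $B=nN^h-1$.

Write $x=\sum_{j=0}^hy_jN^j$ with $0\le y_j<N$ for $j<h$ and $0\le y_h<n$. For $j=0,\ldots,h-1$ in turn, route $x$ through the fibers $N^jb$ and $N^jc$, where $(b,c)$ is the pair for $y_j$. Finish with a fiber of delay $y_hN^h$, at which $S=0$. This uses at most $M$ fibers and at most $k$ recirculations.

Fix an item $a$ and $u=N^j$ with $j<h$. A visit to the fiber $ua$ has the form
\[
x=\ell+u(p+a+s),\qquad S=us,\qquad 0\le\ell<u .
\]
Either $p$ is a predecessor of $a$ and $s\equiv0\pmod N$, or $p=0$ and $s$ is congruent modulo $N$ to a successor of $a$. If a second visit has $s'>s$, then $s'-s\ge2p+2$. This follows from Lemma~\ref{lem:mrose}(ii) in the first case and from Lemma~\ref{lem:mrose}(i) in the second. Therefore
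\[
x'-x\ge u(s'-s-p)-(u-1)\ge u(s'-s)/2+1 .
\]
This is \eqref{eq:mux}, and Lemma~\ref{lem:collision}(iii) gives the multiplexer.

For the tandem network, put the fibers of each digit on a switch of their own. On the link after digit $j$, the remaining delay is $N^{j+1}\lfloor x/N^{j+1}\rfloor$, which is nondecreasing in $x$. So \eqref{eq:mono} holds for these links as well as for the fibers, and the proof of Lemma~\ref{lem:collision}(ii) excludes collisions on both.
\eproof

\section{Greedy Compressors Are Asymptotically Optimal Among Tandems of Small Stages}\label{sec:tandem}

We now drop the self-routing assumption. The controller may know the whole schedule in advance, may route packets of equal delay differently, and may send a packet through the same fiber repeatedly.

\begin{theorem}\label{thm:tandem}
Fix $k\ge2$ and let $1\le m\le M$. Suppose that an $m$-tandem network with $M$ fibers can be operated as a linear compressor or decompressor of size $B$ with at most $k$ recirculations. Then
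\[
B\le\big(1+O((m/M)^{1/14})\big)(M/k)^k .
\]
\end{theorem}

Hence the largest size is $(1+o(1))(M/k)^k$ whenever $m=o(M)$. By Theorem~\ref{thm:mux}, this conclusion fails for $m=\lfloor2M/k\rfloor$.

The case $m=M$ follows from \eqref{eq:count}, so let $m<M$. In this section, put
\[
\gamma=m/M,\qquad\eta=\gamma^{1/14},\qquad K=\eta^{-4}>1 .
\]
Merge consecutive stages into \emph{groups}, closing a group as soon as it has at least $m$ fibers. There are $G\le2/\gamma$ groups, each with at most $2\gamma M$ fibers. Let $\Rcal_x$ be the set of multisets of at most $k$ fibers with total delay $x$. Then $B<\sum_x|\Rcal_x|=O(M^k)$.

The proof rests on four lemmas. The first says that the mean time spent in a group varies slowly with the delay, and the second turns this into a statement about sums.

\begin{lemma}\label{lem:flow}
There are probability distributions $\mu_x$ on $\Rcal_x$, for $x\in[0,B]$, with the following property. If $n_g(x)$ is the mean under $\mu_x$ of the delay contributed by group $g$, then $\sum_{x=1}^B|n_g(x)-n_g(x-1)|\le2B$ for every $g$.
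\end{lemma}

\bproof See Appendix~\ref{app:flow}. \eproof

\begin{lemma}\label{lem:persist}
There are a set $X\subseteq[0,B]$ that omits only $O(\eta M^k)$ values, and multisets $R(x)\in\Rcal_x$ for $x\in X$, such that the following hold for every $x\in X$.

(i) $|\Rcal_x|\le1/\eta$.

(ii) If $f\in R(x)$, $y\in[0,B]$, and $|y-x|\le\gamma\eta^2d_f$, then some member of $\Rcal_y$ contains a fiber from the group of $f$.
\end{lemma}

\bproof See Appendix~\ref{app:persist}. \eproof

Call $x\in X$ \emph{separated} if $R(x)$ has exactly $k$ entries, which can be listed as $f_1(x),\ldots,f_k(x)$ with $d_{f_{j+1}(x)}<d_{f_j(x)}/K$ for $1\le j<k$.

\begin{lemma}\label{lem:separated}
All but $O(\eta M^k)$ elements of $X$ are separated.
\end{lemma}

\bproof See Appendix~\ref{app:separated}. \eproof

For separated $x$ and $0\le j<k$, put $T_j(x)=(f_1(x),\ldots,f_j(x))$. For a $j$-tuple $T$ of fibers, put
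\[
E(T)=\{f_{j+1}(x):\ x\text{ is separated and }T_j(x)=T\}.
\]
A \emph{$j$-rival} of $x$ is a fiber $f\in E(T_j(x))$ with $d_f\ge Kd_{f_{j+1}(x)}$.

\begin{lemma}\label{lem:rival}
For each $0\le j<k$, a given fiber is a $j$-rival of only $O(\eta^2M^k)$ separated values.
\end{lemma}

\bproof See Appendix~\ref{app:rival}. \eproof

\bproof \textbf{(Proof of Theorem~\ref{thm:tandem})}
Call a separated $x$ \emph{regular} if, for every $0\le j<k$,
\begin{itemize}
\item[(a)] $x$ has fewer than $\eta M$ $j$-rivals, and
\item[(b)] at least $\eta M$ fibers in $E(T_j(x))$ have delay at least $d_{f_{j+1}(x)}$.
\end{itemize}
Summing Lemma~\ref{lem:rival} over the fibers shows that (a) fails for only $O(\eta M^k)$ values. Given $j$ and $T_j(x)$, fewer than $\eta M$ choices of $f_{j+1}(x)$ violate (b), so (b) fails for at most $k\eta M^k$ values. By Lemmas~\ref{lem:persist} and~\ref{lem:separated}, it remains to show that at most $(M/k)^k$ values are regular.

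Let $x$ and $x'$ be regular with $T_j(x)=T_j(x')=T$. Then $d_{f_{j+1}(x)}<Kd_{f_{j+1}(x')}$, since otherwise the fibers given by (b) for $x$ would all be $j$-rivals of $x'$. As $x$ is separated,
\[
d_{f_i(x)}<d_{f_{j+1}(x')}\qquad\text{for all }i\ge j+2 .
\]
Thus, among the regular lists that begin with $T$, no fiber occurs both in position $j+1$ and in a later position.

We claim that if these lists use $n$ distinct fibers after $T$, then there are at most $(n/(k-j))^{k-j}$ of them. This is clear for $j=k-1$. For smaller $j$, let $v$ be the number of fibers that occur in position $j+1$. The later positions use only the other $n-v$ fibers. By downward induction and the inequality of arithmetic and geometric means, the number of lists is at most
\[
v\Big(\frac{n-v}{k-j-1}\Big)^{k-j-1}\le\Big(\frac n{k-j}\Big)^{k-j}.
\]
Since a list determines $x$, the case $j=0$ completes the proof.
\eproof

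\section{Conclusion}\label{sec:conclusion}

For a fixed number $k$ of recirculations and many fibers, we have bounded the improvement that is possible over the greedy constructions of \cite{PartI}. Self-routing on one large switch gains a factor exponential in $k$, but self-routing on any network gains at most $(1+1/\sqrt2)^k+o(1)$, exponentially less than integer representation alone permits. For compressors and decompressors built as tandems of stages with $o(M)$ fibers, no control policy improves the leading term.

The best base of the exponential remains open. It lies between $\sqrt2$ and $1+1/\sqrt2$ for self-routing compressors, and between $\sqrt{8/7}$ and $1+1/\sqrt2$ for self-routing multiplexers. Our estimates are not uniform in $k$, and in particular they do not cover $k$ proportional to $M$.

\appendices

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

(i) Suppose that $S'>S$ and $x'\le x$. Consider $S'-S+1$ packets with consecutive departure times, where the first has delay $x$ and the others have delay $x'$. Their arrival times increase strictly, so a compressor must realize this schedule. It also occurs in a multiplexer, after $x$ slots of double arrivals have built up a backlog of $x$ packets. If the first packet departs at time $b$, then the first and the last packet both leave the fiber at time $b-S$. This is a collision.

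(ii), (iii) Departure times are distinct, so it suffices to show that two packets never enter a fiber in the same slot. Suppose that two packets do so, with visits $(x,S)$ and $(x',S')$, where the second departs later. Their departure times then differ by $S'-S>0$.

In a compressor, the second packet arrives no later than the first departs. Hence $a_n\le b_{n-1}$ for every packet $n$ after the first, up to and including the second. For these $n$ we have $b_n=b_{n-1}+1$ and $a_n\ge a_{n-1}+1$. So $x'\le x$, contrary to \eqref{eq:mono}.

In a multiplexer, let $\tau\ge0$ be the difference of the two arrival times. The delay of a packet equals the backlog left by the previous slot, or that backlog plus one, and the backlog grows by at most one per slot. Hence $x'-x\le\tau+1$. It follows that $S'-S=\tau+x'-x\ge2(x'-x)-1$, contrary to \eqref{eq:mux}.

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

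By \eqref{eq:mono} with $x'=x$, no route repeats a fiber. Only $O(M^{k-1})$ routes have fewer than $k$ entries, so consider the routes $(f_1,\ldots,f_k)$ with $k$ entries, listed in the order of traversal. Fix $1\le i\le k-2$ and put $D=M^{i+1}$.

We first count the values $x$ with $f_i\notin\Phi_i$. Divide them into classes according to the pair $(f_{i+1},S)$, where $S$ is the total delay of $f_{i+2},\ldots,f_k$. There are at most $M^{k-i}$ classes. Let $\Delta$ denote the diameter of a class. By \eqref{eq:mono}, classes with the same $f_{i+1}$ lie in disjoint subintervals of $[0,B]$. So the diameters of all classes sum to at most $MB$.

Fix a class and fix $f_1,\ldots,f_{i-1}$. Then $x-d_{f_i}$ is constant. Hence $f_i$ determines $x$, and $d_{f_i}$ lies in an interval of length $\Delta$. By the definition of $\Phi_i$, an interval of length $D$ contains the delays of fewer than $\eta M$ fibers outside $\Phi_i$. The number of $x$ with $f_i\notin\Phi_i$ is therefore at most
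\[
M^{i-1}\sum_{\text{classes}}\Big(\frac\Delta D+1\Big)\eta M
\le\eta M^i\Big(\frac{MB}D+M^{k-i}\Big)=\eta(B+M^k).
\]
This is $O(\eta M^k)$ by \eqref{eq:count}. Discard these values for every $i$. Since the sets $\Phi_i$ are nested, each remaining route has $f_1,\ldots,f_i\in\Phi_i$.

Next we count the values whose routes have at least $i+2$ fibers in $\Phi_i$. Take a maximal subset of $\Phi_i$ whose delays are pairwise more than $2D$ apart. The intervals of radius $D$ around these delays are disjoint, and each contains the delays of at least $\eta M$ fibers. So the subset has at most $1/\eta$ members, and the delays of $\Phi_i$ are covered by at most $1/\eta$ intervals of length $4D$. A sum of $i+2$ such delays thus takes only $O(\eta^{-(i+2)}D)$ values. The other fibers of the route can be chosen in at most $M^{k-i-2}$ ways. This leaves $O(\eta^{-k}M^{k-1})=O(\eta M^k)$ values of $x$.

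\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We use the following result of Br\"and\'en and Huh \cite[Proposition~2.2, Theorems~2.30 and~3.10]{BH20}. If $J$ is the set of exponent vectors that occur in a product of nonzero linear forms with nonnegative coefficients, then
\[
Z(w)=\sum_{\alpha\in J}\ \prod_i\frac{w_i^{\alpha_i}}{\alpha_i!}
\]
is log-concave on the positive orthant. In their terminology, the product is Lorentzian, so $J$ is M-convex, so $Z$ is Lorentzian.

Apply this to $\prod_{i=1}^k(w_i+w_{i+1})$, with indices modulo $k$. Record the choice of $w_i$ from the $i$th factor by $\sigma_i=1$, and the choice of $w_{i+1}$ by $\sigma_i=0$. Then $J$ consists of the vectors with $\alpha_i=1+\sigma_i-\sigma_{i-1}$ for some $\sigma\in\{0,1\}^k$. Given $n\in\mathcal N$, take $\sigma_i=n_1+\cdots+n_i-i$ for $1\le i<k$, and $\sigma_k=0$. This shows that $(n_1,\ldots,n_{k-1},0)\in J$. So the left side of \eqref{eq:poly} is at most $Z(q_1,\ldots,q_{k-1},0)$.

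The polynomial $Z$ is homogeneous of degree $k$ and invariant under cyclic shifts. Averaging over the shifts, and using log-concavity and continuity, we get
\[
Z(q_1,\ldots,q_{k-1},0)\le(M/k)^kZ(1,\ldots,1).
\]
The weight $\prod_i1/\alpha_i!$ has one factor $1/2$ for each $i$ with $(\sigma_{i-1},\sigma_i)=(0,1)$. Also, $\alpha$ determines $\sigma$, except that the two constant sequences both give $(1,\ldots,1)$. Therefore
\[
Z(1,\ldots,1)=\operatorname{tr}\begin{pmatrix}1&1/2\\1&1\end{pmatrix}^{k}-1
=\lambda^k+(1-1/\sqrt2)^k-1<\lambda^k .
\]

\section{Proof of Lemma~\ref{lem:mrose}}\label{app:mrose}

Start with the $7t+6$ items in the five lists
\begin{gather*}
V=\{2,4,\ldots,2t+4\},\qquad V'=6t^2+V,\qquad V''=10t^2+V,\\
H=\{t,2t,\ldots,3t^2\},\qquad W=\{3t^2+(t+2)i:\ 1\le i\le t\}.
\end{gather*}
Since $t$ is odd, $V$ meets every residue class modulo $t$ and modulo $t+2$, and $W$ meets every residue class modulo $t$. Choosing one summand by its residue gives
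\begin{gather*}
V+H\supseteq[3t+4,\,3t^2],\qquad V+W\supseteq[3t^2+3t+6,\,4t^2],\\
H+W\supseteq[4t^2+3t,\,6t^2].
\end{gather*}
Replacing $V$ by $V'$ or $V''$ shifts the first two intervals by $6t^2$ or $10t^2$. Order each chosen pair according to the order $V,H,W,V',V''$ of the lists.

Every $y<N$ not yet represented lies in $[et^2,et^2+3t+5]$ for some $e\in\{0,3,4,6,9,10,13\}$. Let $r=\lceil\sqrt{3t+6}\rceil$. For each of these seven intervals, add new items $i$ and $et^2+rj$ for $0\le i,j<r$, and use the pairs $(i,\,et^2+rj)$. This adds $O(\sqrt t)$ items.

The successors of an item lie in $H\cup W$, in $W\cup V'\cup V''$, or in a progression with difference $r$. All of them are at most $13t^2+O(t)$. This proves (i).

Every predecessor is at most $4t^2+2t\le N/2-1$. Only items of $H$ and $W$ can have both predecessors and successors. For an item of $H$, the predecessors are at most $2t+4$ and the successors exceed $3t^2$. For an item of $W$, the predecessors are at most $3t^2$ and the successors are at least $6t^2+2$. This proves (ii).

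\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Let $L$ be large. Consider the schedule with consecutive departure times in which $L$ packets have delay $B$, the next $L$ have delay $B-1$, and so on down to delay $0$. This is a compressor schedule. Fix a realization of it, and let $I_x$ be the interval formed by the $L$ departure times of the packets with delay $x$.

For $0\le g\le G$, consider the link after group $g$, where $g=0$ means the arrival link. Let $c_n$ be the time at which packet $n$ crosses it, so that $0\le b_n-c_n\le B$. Let $Q(t)$ be the number of packets with $c_n\le t<b_n$. In every slot from the first departure to the last, one packet departs and at most one crosses the link. So $Q$ is nonincreasing during this period.

As in the proof of Little's law, we compare
\[
\sum_{t\in I_x}Q(t)=\sum_n\big|[c_n,b_n)\cap I_x\big|
\qquad\text{with}\qquad\sum_{n:\,b_n\in I_x}(b_n-c_n).
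\]
A packet contributes equally to both sums unless it departs in the first $B$ slots of $I_x$ or in the $B$ slots after $I_x$. So the sums differ by at most $2B^2$. Hence the mean of $b_n-c_n$ over the packets with delay $x$ is at least the corresponding mean for delay $x-1$, minus $4B^2/L$.

Let $L\to\infty$ along a subsequence on which, for every $x$, the empirical distribution of the multisets of fibers used by the packets with delay $x$ converges. Call the limit $\mu_x$. Then $F_g(x)=\sum_{g'>g}n_{g'}(x)$ is nondecreasing in $x$ and lies between $0$ and $B$. The lemma follows from $n_g=F_{g-1}-F_g$.

\section{Proof of Lemma~\ref{lem:persist}}\label{app:persist}

Call $x\in[0,B]$ \emph{steep} if some $y\ne x$ in $[0,B]$ satisfies
\[
\sum_g|n_g(x)-n_g(y)|\ge\frac{|x-y|}{\gamma\eta}.
\]
We count the steep values by the covering argument behind the Hardy--Littlewood maximal inequality. The closed intervals with such endpoints $x,y$ cover the steep values. In a minimal subcover, no point lies in three intervals. By Lemma~\ref{lem:flow}, the variations of all the $n_g$ sum to at most $2BG\le4B/\gamma$. So the intervals of the subcover have total length at most $8\eta B$. Each has length at least $1$, so together they contain at most $16\eta B$ integers.

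Let $X$ be the set of values that are not steep and satisfy $|\Rcal_x|\le1/\eta$. Since $\sum_x|\Rcal_x|=O(M^k)$, it omits only $O(\eta M^k)$ values. For $x\in X$, let $R(x)$ be a most likely multiset under $\mu_x$. Its probability is at least $\eta$.

Property (ii) is trivial for $y=x$. Otherwise, let $g$ be the group of $f$. Then $n_g(x)\ge\eta d_f$, and
\[
n_g(y)>n_g(x)-\frac{|x-y|}{\gamma\eta}\ge0 .
\]
Hence some member of $\Rcal_y$ meets group $g$.

\section{Proof of Lemma~\ref{lem:separated}}\label{app:separated}

Since $\eta\ge1/M$, only $O(\eta M^k)$ multisets have fewer than $k$ entries. For an integer $a\ge0$, let \emph{band} $a$ be the set of fibers with $K^a\le d_f<K^{a+2}$. Each fiber lies in at most two bands. If $R(x)$ has $k$ entries and $x$ is not separated, then two entries of $R(x)$ lie in a common band.

The bands with at most $\eta M$ fibers contain at most $2\eta M^2$ ordered pairs of fibers in all. They account for at most $2\eta M^k$ values of $x$.

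There are at most $2/\eta$ other bands. Fix one of them, say band $a$, and fix the other $k-2$ entries of $R(x)$. Then $x$ lies in an interval of length $2K^{a+2}$. Cut this interval into $O(K^2/(\gamma\eta^2))$ pieces of length at most $\gamma\eta^2K^a$. In a piece that meets $X$, fix one $y\in X$. By Lemma~\ref{lem:persist}(ii), for every $x$ under consideration in this piece, the two entries in band $a$ belong to groups that meet a member of $\Rcal_y$. By Lemma~\ref{lem:persist}(i), there are at most $k/\eta$ such groups. So the piece contains at most $(2k\gamma M/\eta)^2$ of these values of $x$. The total is
\[
O\Big(\frac1\eta\cdot M^{k-2}\cdot\frac{K^2}{\gamma\eta^2}\cdot\frac{\gamma^2M^2}{\eta^2}\Big)
=O(\gamma\eta^{-13}M^k)=O(\eta M^k).
\]

\section{Proof of Lemma~\ref{lem:rival}}\label{app:rival}

Fix a fiber $f$, and put $D=d_f$ and $\rho=\gamma\eta^2D\le D/K$. We may assume that $D\ge K$, since otherwise $f$ is never a rival. Let $Y=\{y\in X:f\in R(y)\}$, and let $Y_0$ be a maximal subset of $Y$ whose elements are pairwise more than $\rho$ apart.

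For $y\in Y_0$, consider the integers from $y-\rho$ to $y$. There are more than $\rho$ of them, and they lie in $[0,B]$ because $y\ge D$. These sets of integers are disjoint for different $y$. By Lemma~\ref{lem:persist}(ii), each such integer is the total delay of a multiset of at most $k$ fibers that meets the group of $f$. There are only $O(\gamma M^k)$ such multisets. Hence
\[
|Y_0|=O(\gamma M^k/\rho)=O\big(M^k/(\eta^2D)\big).
\]

Suppose that $f$ is a $j$-rival of $x$, and let $s$ be the total delay of $T_j(x)$. Some separated $y\in Y$ has $T_j(y)=T_j(x)$ and $f_{j+1}(y)=f$. The entries of $R(x)$ after position $j$ and the entries of $R(y)$ after position $j+1$ all have delay at most $D/K$. So both $x-s$ and $y-D-s$ lie between $0$ and $kD/K$. It follows that $x+D$ is within $kD/K$ of $y$, and thus within $(k+1)D/K$ of an element of $Y_0$. As $D/K\ge1$, the number of such $x$ is
\[
O(|Y_0|D/K)=O\big(M^k/(\eta^2K)\big)=O(\eta^2M^k).
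\]

\end{document}
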